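# WHEN EQUALITY CONSTRAINTS MAKE REWEIGHTED LOCAL POLYNOMIAL REGRESSION PARAMETRIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Racine, Parmeter & Du (2009) constrain a kernel regression estimate by reweighting the responses, and they allow equality constraints such as constant returns to scale. We ask which fits survive such a constraint. We consider local polynomial smoothers, continuously distributed regressors, and a linear differential equation that some but not all of the local polynomials solve. Almost surely, only polynomials survive. This holds for the Gaussian kernel when the equation is imposed at the sample points, and for sufficiently smooth Epanechnikov-type kernels when it is imposed throughout the design region. A local linear production function in logarithms with constant returns is then exactly Cobb–Douglas. Two further results concern constraints that ignore additive constants and bounded responses far from zero. For any evaluation points, the estimator is consistent if and only if the constraints have rank $o(n)$ and the true function is asymptotically feasible. When the fit is forced to be polynomial, the verdict of the bootstrap test with constrained residuals is decided by the covariance of squared residuals and fitted values, if this is nonzero. Shifting the response reverses the verdict.

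JEL Classification: C12, C13, C14

## 1. Introduction and Overview

Economic theory often supplies restrictions in the form of equations: input elasticities sum to one, a cross-partial derivative vanishes, or a regressor has no effect. A practitioner who imposes such an equation on a kernel estimate expects the result to remain nonparametric in every other respect.

Hall & Huang (2001) make a kernel estimate monotone by attaching probability weights to the responses. Racine, Parmeter & Du (2009), henceforth RPD, allow signed weights, measure their distance from uniformity quadratically, and admit both inequalities and equalities. The published version, Du, Parmeter & Racine (2013), adds theory for the accompanying bootstrap test. Extensions and applications include Henderson & Parmeter (2009) and Parmeter, Sun, Henderson & Kumbhakar (2014), and Yagi, Chen, Johnson & Kuosmanen (2020) compare the method with an alternative.

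Equalities are central to RPD. Both of their Monte Carlo studies of the test impose one, as does their application. Their Theorem 2.2, however, requires the true function to satisfy an inequality strictly except on a hyperplane. An equation is a pair of opposite inequalities, neither of which is strict anywhere. We know of no work that asks which reweighted fits satisfy an equation at all.

Counting constraints does not answer this question, because they are dependent. A tensor-product spline space, for example, retains a subspace of growing dimension when additivity is imposed at every point. We show that kernel smoothers behave differently. Under the assumptions of Section 2, our findings are these.

(i) Only polynomial fits are feasible if the equation is imposed at the sample points (Gaussian kernel) or throughout the design region (Epanechnikov-type kernels). The bandwidth drops out. For bounded positive responses the estimator is inconsistent even if the true function is one of these polynomials.

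(ii) With two or more regressors, a Gaussian local linear fit that is concave on the whole space is a plane.

(iii) For responses far from zero, consistency has a simple necessary and sufficient condition. It fails for Epanechnikov-type kernels constrained at the sample points.

(iv) In the setting of (i), again for responses far from zero, the bootstrap test acts as a one-sided check for heteroskedasticity.

The proofs use two classical identities: Jacobi's representation of a least squares fit as an average of interpolants (see Berman (1988)) and the Sherman–Morrison formula. The mechanism behind (iii) is correlation between a weighting matrix and the moments it weights. It is familiar from Altonji & Segal (1996) and Newey & Smith (2004), and RPD's distance is the Euclidean likelihood studied by Antoine, Bonnal & Renault (2007). Our bound allows the number of constraints to be comparable to $n$ and places no condition on their leverages or conditioning.

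Section 2 states the results, Section 3 works through examples, and Section 4 discusses their limits. The longer proofs are in Appendix A.

## 2. The Equality-Constrained Estimator and its Theoretical Properties

### 2.1. The Estimator

We observe $(Y_i,X_i)\in\mathbb R\times\mathbb R^r$ for $i=1,\dots,n$, with $g(x)=E(Y|X=x)$. Let $\mathcal P$ be the polynomials of total degree at most $\ell$, and let $N=\dim\mathcal P$. Put
$$w_i(x)=\prod_{l=1}^r K\{(x_l-X_{il})/h_l\}.$$
The kernel is either *Gaussian*, $K(u)=e^{-u^2/2}$, or *polynomial*, $K(u)=(1-u^2)_+^\kappa$ for an integer $\kappa\ge1$. The values $\kappa=1,2,3$ give the Epanechnikov, biweight and triweight kernels. We call $W_i=\{w_i>0\}$ the *window* of $X_i$.

For $\theta\in\mathbb R^n$, let $\pi_x^\theta$ minimize $\sum_i w_i(x)\{\theta_i-\pi(X_i)\}^2$ over $\pi\in\mathcal P$, and write $G_\theta(x)=\pi^\theta_x(x)$. The reweighted estimator is
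$$\hat g(x|p)=G_\theta(x),\qquad \theta_i=np_iY_i.$$

Let $L=\sum_{\mathbf s}\alpha_{\mathbf s}(x)\partial^{\mathbf s}$ be a differential operator of order $m$ with polynomial coefficients. The restriction is $Lg=c$. There are two ways to estimate $Lg$:
$$\Lambda_\theta(x)=(LG_\theta)(x)\qquad\text{or}\qquad \Lambda_\theta(x)=(L\pi_x^\theta)(x).$$
The first uses *exact* derivatives, as in RPD's theory. The second uses *local* derivatives, as in their code. Our results cover both. Given a set $\mathcal E$ of evaluation points, $\hat p$ minimizes
$$D(p)=\sum_i(p_i-1/n)^2\quad\text{subject to}\quad \sum_ip_i=1,\qquad \Lambda_\theta=c\ \text{ on }\mathcal E. \tag{1}$$
Exact derivatives are left unconstrained on the boundaries of windows, where they may not exist.

We identify a function with its vector of values at the $X_i$. We write $\langle u,v\rangle=n^{-1}\sum_i u_iv_i$ and $\|u\|^2=\langle u,u\rangle$.

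### 2.2. Theoretical Properties

The following assumption is in force throughout.

**Assumption 2.1.**

*(i) $(X_1,\dots,X_n)$ has a Lebesgue density, $n\ge N$, and the bandwidths are nonrandom.*

*(ii) The set $\mathcal A=\{\pi\in\mathcal P:L\pi=c\}$ is neither empty nor all of $\mathcal P$.*

*(iii) For a polynomial kernel, every $\mathbf s$ appearing in $L$ has $\max_l s_l\le\kappa$.*

Part (ii) holds whenever $\mathcal A\neq\emptyset$ and $\ell\ge m$. Since a countable union of null sets is null, Theorems 2.1 and 2.2 also cover data-driven bandwidths taking values in a fixed countable set, such as the rationals.

**Theorem 2.1.** *Call $\mathcal E$* collapsing *if one of the following holds.*

*(i) The kernel is Gaussian, and $\mathcal E$ contains the sample points or a nonempty open set.*

*(ii) The kernel is polynomial, and $\mathcal E$ is a connected open set that meets every window and is contained in none. Each point of $\mathcal E$ lies in at least $N$ windows.*

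*With probability one, for every collapsing $\mathcal E$ and every $\theta\in\mathbb R^n$,*
$$\Lambda_\theta=c\text{ on }\mathcal E\iff \theta=(\pi(X_1),\dots,\pi(X_n))\text{ for some }\pi\in\mathcal A.$$

The theorem concerns feasibility alone. It therefore applies to any distance between weights, and to any other way of perturbing the responses before smoothing.

**Corollary 2.1.** *Let $\mathcal E$ be collapsing and all $Y_i\ne0$. Almost surely, whenever (1) is feasible, $\hat g(\cdot|\hat p)$ is the polynomial that solves*
$$n^2D(\hat p)=\min_{\pi\in\mathcal A}\sum_i\Big(1-\frac{\pi(X_i)}{Y_i}\Big)^2\quad\text{subject to}\quad\sum_i\frac{\pi(X_i)}{Y_i}=n. \tag{2}$$
*If the pairs are i.i.d. with $0<y_0\le Y\le y_1$, every feasible $p$ satisfies*
$$\|\hat g(\cdot|p)-g\|\ \ge\ y_0\,E\frac{\{Y-g(X)\}^2}{g(X)Y}-o_p(1).$$

*Proof.* The smoother reproduces $\mathcal P$, so Theorem 2.1 gives (2). For a feasible $\pi$, the adding-up constraint gives $\langle g-\pi,1/Y\rangle=\langle g,1/Y\rangle-1$. The right side converges to the displayed expectation, and $\|1/Y\|\le1/y_0$. □

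Appendix B of RPD states concavity as a constraint on all of $\mathbb R^2$. That inequality can have the same effect.

**Theorem 2.2.** *Let the kernel be Gaussian, $\ell=1$ and $r\ge2$. With probability one, whenever $G_\theta$ is concave on $\mathbb R^r$ it is affine, and $\theta_i=G_\theta(X_i)$ for all $i$.*

One might try to escape Theorem 2.1 by using fewer evaluation points. We next determine when this restores consistency.

**Assumption 2.2.**

*(i) The $X_i$ are i.i.d. on $[0,1]^r$ with a continuous positive density $f$. All bandwidths equal $h$, where $h\to0$ and $nh^r/\log n\to\infty$.*

*(ii) $Y_i=\mu+Z_i$ and $Z_i=g_0(X_i)+\varepsilon_i$, with $g_0$ bounded and continuous. The $\varepsilon_i$ are i.i.d., bounded and independent of the design, with mean zero and variance $\sigma^2>0$.*

*(iii) $L$ annihilates constants.*

By (iii), the level $\mu$ has no bearing on whether $g=\mu+g_0$ satisfies the restriction. We do not assume that it does. If $Y$ is log output, changing the unit of output changes only $\mu$.

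Let $\mathcal E\subset[0,1]^r$ depend on at most $n$ and the design. Let $k_n$ be the rank of the linear map $\theta\mapsto\Lambda_\theta|_{\mathcal E}$, and put
$$\beta_n=\min\{\|\theta-g\|:\Lambda_\theta=c\text{ on }\mathcal E\},\qquad \delta_n^2=\sigma^2k_n/n+\beta_n^2.$$
Note that $\beta_n=0$ if $g\in\mathcal A$.

**Theorem 2.3.** *Under Assumption 2.2 there are constants $C$ and $\mu_0$ such that, for each fixed $\mu\ge\mu_0$,*
$$\frac{\delta_n^2}{2\mu}-o_p(1)\ \le\ \|\hat g(\cdot|\hat p)-g\|\ \le\ C\delta_n+o_p(1).$$
*The estimator is thus consistent in this norm if and only if $k_n/n\to0$ and $\beta_n\to0$ in probability. The threshold $\mu_0$ does not depend on the kernel, the bandwidth or $\mathcal E$.*

**Corollary 2.2.** *In Theorem 2.3, let the kernel be polynomial and $\mu\ge\mu_0$.*

*(i) If $\mathcal E$ contains the sample points, then $P(k_n\ge\gamma n)\to1$ for some $\gamma>0$. The estimator is inconsistent, whatever $g_0$ may be.*

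*(ii) Suppose that $\ell\ge m$, $g\in C^\ell$ and $Lg=c$. If the points of $\mathcal E$ are more than $2h$ apart in the maximum norm, the estimator is consistent.*

### 2.3. Inference

The test of RPD keeps the design fixed and draws $Y_i^*=\hat g(X_i|\hat p)+\varepsilon_i^*$, where the $\varepsilon_i^*$ are sampled with replacement from residuals. Let $P_B$ be the proportion of $B$ resamples with $D(p^*)>D(\hat p)$. The test rejects if $P_B<\alpha$. We allow any $\alpha\in(0,1)$, any $B=B_n\ge1$, and residuals that are centered or not.

Let $\rho_0$ minimize $E\{Z-\rho(X)\}^2$ over $\rho\in\mathcal A$, and define
$$e=Z-\rho_0(X),\qquad \Gamma=\operatorname{Cov}\{e^2,\rho_0(X)\}.$$

**Theorem 2.4.** *Let the $X_i$ be i.i.d. and bounded, let Assumption 2.2(ii)–(iii) hold, and let $\mathcal E$ be collapsing with probability tending to one. The following hold for each fixed $\mu$ with $|\mu|$ sufficiently large.*

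*(i) Suppose that the residuals come from the constrained fit and $\Gamma\neq0$. The rejection probability tends to one if $\mu\Gamma<0$, and to zero if $\mu\Gamma>0$.*

*(ii) Suppose that they come from an unconstrained fit that is consistent uniformly over the sample points. If $E\{g_0(X)-\rho_0(X)\}^2>0$, the rejection probability tends to one.*

Neither part depends on whether $Lg=c$. In (i) the test responds to the covariance of squared residuals and fitted values. In (ii) it rejects every function outside $\mathcal A$, including those that satisfy the null hypothesis.

## 3. Illustrations

We use the local linear smoother and a collapsing $\mathcal E$ throughout this section.

### 3.1. Constant Returns to Scale

With output and inputs in logarithms, take $L=\sum_l\partial/\partial x_l$ and $c=1$. Then $\mathcal A$ consists of the affine functions whose slopes sum to one. The constrained estimate is a Cobb–Douglas function, fitted by (2). RPD impose this constraint at every farm in their application, so with a Gaussian kernel their program is of the type in Theorem 2.1(i).

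### 3.2. Testing Significance

Take $r=1$, $L=d/dx$ and $c=0$. The estimate is the harmonic mean of the responses, and
$$nD(\hat p)=\frac{n\sum_iY_i^{-2}}{(\sum_iY_i^{-1})^2}-1.$$
With constrained residuals, neither the statistic nor its bootstrap distribution involves the regressor. At every sample size, the power against any alternative equals the rejection probability when $Y$ has the same marginal law but is independent of $X$.

### 3.3. Testing Returns to Scale

Take $r=2$ in Section 3.1. Let $u=x_1-x_2$ and $x_2$ be independent and uniform on $[-1,1]$. For $a\ne0$, put
$$g_0=(1+\eta)x_2+\frac u2+a\psi_\pm(u),\qquad \psi_\pm(u)=\frac{3u^2-1}{2}\pm\frac{5u^3-3u}{2}.$$
Returns to scale equal $1+\eta$. Both $x_2$ and $\psi_\pm(u)$ are orthogonal to $1$ and $u$, so $\rho_0=x_2+u/2$ and
$$\Gamma=\tfrac12a^2E\{u\psi_\pm(u)^2\}=\pm\,3a^2/35.$$
This does not depend on $\eta$. For large positive $\mu$, the test with constrained residuals asymptotically always rejects under $\psi_-$, even if $\eta=0$. It asymptotically never rejects under $\psi_+$, even if $\eta\neq0$. Measuring output in a sufficiently large unit reverses both verdicts.

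## 4. Concluding Remarks

In the settings of Theorem 2.1, reweighting cannot enforce an equation and leave a nonparametric estimate. One should instead build the equation into the smoother, as Tripathi & Kim (2003) do for homogeneity, or project the fitted function, as in Mammen, Marron, Turlach & Wand (2001). Our results do not concern one-sided constraints on bounded regions.

The theorems describe exact solutions of (1). A Gaussian constraint matrix can be badly conditioned, and a solver working to a fixed tolerance may return something quite different. We have not rerun RPD's computations and make no claim about their reported numbers. Theorems 2.3 and 2.4 are proved only for bounded responses far from zero. Responses near zero and categorical regressors remain to be studied.

## Appendix A. Proofs

We begin with four lemmas. Lemma A.1 records two representations of the fit. Lemma A.2 shows that a solution of $LJ=0$ cannot vanish at a corner in the way that a polynomial kernel does. Lemma A.3 collects standard facts about the smoother for Theorem 2.3. Lemma A.4 expands the test statistic for Theorem 2.4.

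In finite-sample arguments we rescale the coordinates so that $h_l=1$. Let $b(x)$ be the vector of the $N$ monomials spanning $\mathcal P$, and let $\mathbf 1$ be a vector of ones. For an index set $T$ of size $N$, put $V_T=\det(b(X_i))_{i\in T}$. Call the design *regular* if every $V_T\neq0$, which holds almost surely. Let $\pi_T\in\mathcal P$ interpolate $\theta$ on $T$. Constants $C$ may change from line to line.

For a polynomial kernel, let $\bar w_i(x)=\prod_l\{1-(x_l-X_{il})^2\}^\kappa$ be the untruncated weight. For an index set $S$, put
$$M_S(x)=\sum_{i\in S}\bar w_i(x)b(X_i)b(X_i)'.$$
Call $S$ *admissible* if $\det M_S\not\equiv0$. For such $S$, define
$$Q_{S,x}(y,z)=b(y)'M_S(x)^{-1}b(z),\qquad \pi_{S,x}(y)=\sum_{i\in S}\bar w_i(x)Q_{S,x}(y,X_i)\theta_i.$$
Both are rational in $x$.

**Lemma A.1.** *(i) For a regular design and the Gaussian kernel,*
$$\pi_x^\theta=\sum_Ta_T(x)\pi_T,\qquad a_T(x)\propto V_T^2\prod_{i\in T}w_i(x),\qquad \sum_Ta_T(x)=1. \tag{A1}$$
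*(ii) For admissible $S$ and $i\notin S$,*
$$\pi_{S\cup\{i\},x}(y)-\pi_{S,x}(y)=\frac{\bar w_i(x)\,\{\theta_i-\pi_{S,x}(X_i)\}\,Q_{S,x}(y,X_i)}{1+\bar w_i(x)Q_{S,x}(X_i,X_i)}. \tag{A2}$$

*Proof of Lemma A.1.* For (i), solve the normal equations by Cramer's rule and expand both determinants by the Cauchy–Binet formula. Part (ii) is the Sherman–Morrison formula. □

**Lemma A.2.** *Let $J$ be analytic near $z$ and divisible there by $\prod_l(x_l-z_l)^\kappa$. Suppose that $\alpha_{\mathbf s}(z)\ne0$ for some $|\mathbf s|=m$. If $LJ=0$ near $z$, then $J=0$ near $z$.*

*Proof of Lemma A.2.* Suppose that $J\neq0$. Among the exponents of least total degree in its Taylor series at $z$, let $\mathbf t$ be the lexicographically largest. Among the $\mathbf s$ with $|\mathbf s|=m$ and $\alpha_{\mathbf s}(z)\ne0$, take the lexicographically smallest. Then $t_l\ge\kappa\ge s_l$ for all $l$.

The terms of degree $|\mathbf t|-m$ in $LJ$ come only from derivatives of order $m$, with coefficients evaluated at $z$, acting on terms of degree $|\mathbf t|$. Among these, only the pair $(\mathbf t,\mathbf s)$ produces $(x-z)^{\mathbf t-\mathbf s}$. That monomial has a nonzero coefficient, so $LJ\ne0$. □

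**Lemma A.3.** *Let Assumption 2.2 hold, and define the matrix $H$ by $(H\theta)_j=G_\theta(X_j)$. With probability tending to one, each point of $[0,1]^r$ lies in more than $N$ windows and $H$ has operator norm at most $C$. Moreover, $\|HY-g\|=o_p(1)$, and $\|H'\phi-\phi\|=o_p(1)$ for every continuous $\phi$.*

*Proof of Lemma A.3.* Let $F$ be bounded, integrable and Lipschitz, and let $\psi$ be bounded. By Bernstein's inequality on a grid of polynomial size,
$$(nh^r)^{-1}\sum_iF\{(X_i-x)/h\}\psi(X_i)$$
differs from its mean by $o_p(1)$, uniformly in $x\in[0,1]^r$. Taking $\psi=1$ and $F(u)=\mathbf K(u)=\prod_lK(u_l)$ gives the claim about windows.

Apply the same fact to the local moment matrix in the basis $b\{(\cdot-x)/h\}$. Its mean is uniformly positive definite on the cube. It converges to $f(x)\int\mathbf Kbb'$ uniformly on compact subsets of the interior. Hence, with probability tending to one,
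$$|H_{ji}|\le C(nh^r)^{-1}\bar K\{(X_i-X_j)/h\},\qquad \bar K(u)=(1+|u|)^\ell\mathbf K(u).$$
The absolute row and column sums are bounded, and so is the operator norm. Each row sums to one and concentrates near $X_j$, and $\sum_iH_{ji}^2\le C/(nh^r)$. Thus $\|HY-g\|=o_p(1)$.

For $X_j$ in a compact subset of the interior, $nh^rf(X_j)H_{ji}$ equals $K^*+o_p(1)\bar K$ evaluated at $(X_i-X_j)/h$, where the equivalent kernel $K^*$ integrates to one. Summing over $j$ gives $(H'\phi)_i=\phi(X_i)+o_p(1)$ uniformly on such subsets. The remaining coordinates are bounded and form an arbitrarily small fraction of the sample. □

Suppose now that $L$ annihilates constants. For a law $F$ of $(X,Z)$, define
$$\Phi(t,F)=\min_{\rho\in\mathcal A}\Big\{E_F\Big(\frac{Z-\rho(X)}{1+tZ}\Big)^2:\ E_F\frac{Z-\rho(X)}{1+tZ}=0\Big\}.$$

**Lemma A.4.** *Consider the laws with $|X|,|Z|\le C_0$ and $E_F\,b(X)b(X)'\succeq I/C_0$. There is a $t_0>0$ such that, for $|t|\le t_0$, the minimizer $\rho_t$ is unique, and $\rho_t$ and $\Phi$ are weakly continuous in $F$. The minimizer $\rho_0$ is the least squares fit in $\mathcal A$. With $e=Z-\rho_0(X)$, uniformly over these laws,*
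$$\rho_t=\rho_0+O(t),\qquad \Phi(t,F)=E_Fe^2-2tE_F(e^2Z)+O(t^2).$$

*Proof of Lemma A.4.* In affine coordinates on $\mathcal A$, the first-order conditions form a square linear system. Its coefficients are expectations of bounded continuous functions and lie within $O(t)$ of their values at $t=0$.

At $t=0$ the system has a uniformly bounded inverse, because the Gram matrix is bounded below and the constraint has derivative $-1$ along the constants. This gives uniqueness, continuity and $\rho_t=\rho_0+O(t)$. The least squares residual has mean zero, so the least squares fit solves the problem at $t=0$.

Finally, expand $(1+tZ)^{-2}$ and use $E_F(Z-\rho_t)^2=E_Fe^2+E_F(\rho_t-\rho_0)^2$. □

*Proof of Theorem 2.1.* The smoother reproduces $\mathcal P$. This proves the implication from right to left. It also lets us subtract a member of $\mathcal A$ from $\theta$, so we may take $c=0$. By Assumption 2.1(ii), $d=\dim\{\pi\in\mathcal P:L\pi=0\}$ is less than $N$.

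**(i) Gaussian kernel.** Since $\Lambda_\theta$ is analytic on $\mathbb R^r$, it suffices to treat $\mathcal E=\{X_1,\dots,X_n\}$. Let $\mathbf C_n$ be the matrix of $\theta\mapsto(\Lambda_\theta(X_j))_{j\le n}$. Its null space contains the $d$-dimensional space of polynomial solutions. We must show that its rank is $n-d$ almost surely.

Each minor of $\mathbf C_n$ is a ratio of real-analytic functions on $\mathbb R^{nr}$, whose denominator is nonzero at regular designs. It is therefore enough to find one regular design of rank $n-d$. We use induction on $n$.

If $n=N$, then $\pi_x^\theta$ is the interpolant for every $x$. The space $L\mathcal P$ has dimension $N-d$, and evaluation at almost any $N$ points is injective on it. The rank is thus $N-d$.

For the inductive step, let $R$ range over index sets of size $N-1$, and put $V_R(y)=\det((b(X_i))_{i\in R},b(y))$. Almost surely $LV_R\not\equiv0$ for every $R$. To see this, note that the coefficients of $LV_R$ are polynomials in the design. They do not all vanish identically, because the $V_{T\setminus\{i\}}$, $i\in T$, form a basis of $\mathcal P$ when $V_T\ne0$, and $L\mathcal P\neq\{0\}$.

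Fix a regular design of size $n$ with this property and with rank $n-d$. Choose a unit vector $\omega$ such that the $\omega'X_i$ are distinct and all $V_R(t\omega)$ and $(LV_R)(t\omega)$ are nonzero polynomials in $t$. Set $X_{n+1}=t\omega$ and let $t\to\infty$. Eventually every $|V_T|$ lies between $1/C$ and $t^C$, and all Lagrange basis polynomials have coefficients $O(t^C)$.

At $x=X_j$ with $j\le n$, the weight $w_{n+1}$ and its derivatives are $O(e^{-t^2/3})$. By (A1), the upper left $n\times n$ block of $\mathbf C_{n+1}$ tends to $\mathbf C_n$. The first $n$ entries of the last column are $O(t^Ce^{-t^2/3})$.

At $x=t\omega$ we have $w_{n+1}=1$ and $\log w_i=-t^2/2+t\omega'X_i+O(1)$ for $i\le n$. Let $R_0$ contain the $N-1$ indices $i\le n$ with the largest $\omega'X_i$, and let $T_0=R_0\cup\{n+1\}$. For some $\gamma>0$ and all $T\ne T_0$,
$$a_T/a_{T_0}=O(t^Ce^{-\gamma t}).$$
The logarithm of this ratio is affine in $x$ with gradient $O(t)$, so its derivatives obey bounds of the same form. By (A1), under either convention the last row of $\mathbf C_{n+1}$ is $O(t^C)$, and its last entry is
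$$\frac{(LV_{R_0})(t\omega)}{V_{R_0}(t\omega)}+O(t^Ce^{-\gamma t}).$$
This is at least $t^{-C}$ in modulus.

Take the rows and columns of a nonsingular submatrix of $\mathbf C_n$ of order $n-d$, and add the last row and column. The Schur complement differs from the last entry by $O(t^Ce^{-t^2/3})$, so it is nonzero for large $t$. Hence $\mathbf C_{n+1}$ has rank $n+1-d$.

**(ii) Polynomial kernel.** Let $z_i=X_i+\mathbf 1$, a corner of $W_i$. Almost surely the design is regular, the hyperplanes $\{x_l=X_{il}\pm1\}$ are distinct, and the following hold for every admissible $S$ and $i\notin S$:

(a) $\det M_S(z_i)\ne0$, and $\alpha_{\mathbf s}(z_i)\ne0$ for some $|\mathbf s|=m$;

(b) neither $b(x)'M_S(x)^{-1}b(X_i)$ nor $(Lb)(x)'M_S(x)^{-1}b(X_i)$ vanishes identically in $x$.

Indeed, given the other points, each condition can fail only if $X_i$ is a zero of some nonzero polynomial. For (b), fix an $x$ with $\det M_S(x)\ne0$ and $(Lb)(x)\ne0$.

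The hyperplanes cut $\mathcal E$ into open cells. On a cell, $S=\{i:x\in W_i\}$ is constant and admissible, and $\pi_x^\theta=\pi_{S,x}$. The constraint on that cell is therefore an identity of rational functions of $x$. Any two cells can be joined by a path in $\mathcal E$ that crosses one hyperplane at a time. At each crossing, $S$ changes by at most one index.

Consider a crossing between $S$ and $S\cup\{i\}$. We claim that
$$\pi_{S,x}(X_i)=\theta_i\quad\text{identically in }x. \tag{A3}$$
For local derivatives, apply $L$ in $y$ to (A2) and set $y=x$. The left side vanishes, and (b) gives (A3).

For exact derivatives, let $J(x)$ be (A2) at $y=x$. Then $LJ=0$ as a rational function. By (a), $J$ is analytic near $z_i$, where the denominator in (A2) equals one, and it is divisible there by $\prod_l(x_l-z_{il})^\kappa$. Lemma A.2 gives $J\equiv0$, and (b) again gives (A3).

By (A2) and (A3), the rational function $x\mapsto\pi_{S,x}$ is the same for all cells. Every index enters or leaves $S$ at some crossing, because $\mathcal E$ meets both $W_i$ and the complement of its closure. Thus (A3) holds for every $i$. Fixing $x$ in any cell gives a $\pi\in\mathcal P$ with $\theta_i=\pi(X_i)$ for all $i$. Finally, $L\pi=\Lambda_\theta=0$ on an open set, so $\pi\in\mathcal A$. □

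*Proof of Theorem 2.2.* Almost surely, the differences $X_i-X_j$ for distinct unordered pairs are neither parallel nor orthogonal. By (A1), $G_\theta$ is an average of finitely many affine functions. Its recession function $G^\infty(\omega)=\lim_{t\to\infty} G_\theta(t\omega)/t$ is therefore finite and concave, and hence continuous.

The hyperplanes $(X_i-X_j)^\perp$ divide $\mathbb R^r$ into open cones. On each cone, (A1) gives $G^\infty(\omega)=\omega'\nabla\pi_T$, where $T$ contains the $r+1$ indices with the largest $\omega'X_i$.

Across a facet in $(X_i-X_j)^\perp$, either $T$ is unchanged or it becomes $T'$ by exchanging $i$ and $j$. In the second case, continuity makes $\nabla(\pi_T-\pi_{T'})$ a multiple of $X_i-X_j$. Since $r\ge2$, the difference $\pi_T-\pi_{T'}$ vanishes at two shared points, so its gradient is orthogonal to their difference. The multiple must be zero. It follows that $G^\infty$ is linear.

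Concavity gives $G_\theta(x+v)-G_\theta(x)\ge G^\infty(v)$ for all $x$ and $v$ (Rockafellar (1970, Theorem 8.5)). Applying this also to $(x+v,-v)$ gives equality, so $G_\theta$ is affine. Now apply Theorem 2.1(i), with $L$ the identity and $c=0$, to the vector $(\theta_i-G_\theta(X_i))_i$. □

*Proof of Theorem 2.3.* Products of vectors are coordinatewise, and constants do not depend on $\mu$. Let $\Pi$ be the orthogonal projection onto the span $U$ of the constraint vectors. Then $\Pi$ depends only on the design, has rank $k_n$, and satisfies $\Pi\mathbf 1=0$.

Fix $\pi_0\in\mathcal A$ and put $\Delta=g_0-\pi_0$. The constraints read $\Pi(\theta-\pi_0)=0$, so $\beta_n=\|\Pi\Delta\|$. Program (1) is feasible, since adding a suitable constant to $\pi_0$ meets the adding-up constraint.

Given the design, let $\xi$ have independent centered coordinates bounded by $s$. Then $\|\Pi\xi\|^2$ has mean at most $s^2k_n/n$ and variance at most $Cs^4/n$. For $\xi=\varepsilon$ the mean is $\sigma^2k_n/n$. Also $\langle\Pi\Delta,\varepsilon\rangle=o_p(1)$. Hence the vector $v=\Pi(Y-\pi_0)=\Pi(\Delta+\varepsilon)$ satisfies
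$$\|v\|\le C,\qquad \|v\|^2=\delta_n^2+o_p(1). \tag{A4}$$

The first-order conditions for (1) give $n\hat p-\mathbf 1=\nu\mathbf 1-Yu$ for some $u\in U$, where $\nu=\langle Y,u\rangle=\langle Z,u\rangle$. With $\hat\theta=n\hat pY$, we obtain
$$Y-\hat\theta=Y^2u-\nu Y,\qquad \Pi(Y^2u)-\nu\,\Pi Z=v. \tag{A5}$$
Since $|Y_i^2-\mu^2|\le C\mu$ and $|\nu|\le C\|u\|$, for large $\mu$ it follows that
$$\|\mu^2u-v\|\le C\|v\|/\mu,\qquad \|Y-\hat\theta\|\le C\|v\|. \tag{A6}$$
The vector of fitted values is $H\hat\theta$. The upper bound follows from (A4), (A6) and Lemma A.3.

For the lower bound, we test the error against the continuous function
$$\phi=\frac{g+\Delta+\lambda}{g^2+\sigma^2},$$
where the constant $\lambda$ is chosen so that $E\{\phi(X)g(X)\}=1$. Then $|\lambda|\le C$ and $|\mu\phi-1|\le C/\mu$. Direct expansion gives
$$\phi Y^2=Y+\lambda\mathbf 1+(\Delta+\varepsilon)+\xi,\qquad \xi=2(\phi g-1)\varepsilon+\phi(\varepsilon^2-\sigma^2).$$
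Given the design, the $\xi_i$ are independent, centered and bounded by $C/\mu$. Thus $\|\Pi\xi\|\le C\delta_n/\mu+o_p(1)$.

Using (A5), $\langle u,Y\rangle=\nu$ and $\langle u,\mathbf 1\rangle=0$, we find
$$\langle\phi,Y-\hat\theta\rangle=\langle u,v+\Pi\xi\rangle+\nu(1-\langle\phi,Y\rangle).$$
The last term is $o_p(1)$ by the choice of $\lambda$. By (A4) and (A6),
$$\mu^2\langle\phi,Y-\hat\theta\rangle\ge(1-C/\mu)\delta_n^2-o_p(1).$$
Lemma A.3 gives
$$\langle\phi,g-H\hat\theta\rangle=\langle H'\phi,Y-\hat\theta\rangle+o_p(1)=\langle\phi,Y-\hat\theta\rangle+o_p(1).$$
Since $\|\phi\|\le(1+C/\mu)/\mu$, the Cauchy–Schwarz inequality yields the lower bound for large $\mu$. The constants that determine $\mu_0$ depend only on $\sigma$ and on bounds for $g_0$, $\pi_0$ and $\varepsilon$. □

*Proof of Corollary 2.2.* **(i)** Define $\mathbf C_n$ as in the proof of Theorem 2.1, and work on the event in Lemma A.3. We exhibit a large triangular submatrix.

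We first show that entry $(j,i)$ is almost surely nonzero whenever $i\ne j$ and $X_j\in W_i$. Rescale so that $h=1$. Let $S$ contain the indices other than $i$ whose windows contain $X_j$, so that $j\in S$ and $|S|\ge N$. The entry is obtained from (A2) with $\theta$ equal to the $i$th unit vector. For each of the finitely many possible $S$ it is a rational function of the design. We need only check that this function is not identically zero.

For local derivatives, it is a nonzero multiple of $(Lb)(X_j)'M_S(X_j)^{-1}b(X_i)$, which is not identically zero.

For exact derivatives, note first that $Q_{S,X_j}(X_j,X_j-\mathbf 1)$ is a nonzero rational function of the points of $S$. Indeed, keep $N$ of them, including $X_j$, in general position, and place the others so that their weights vanish at $X_j$. The function then equals the Lagrange polynomial of $X_j$ evaluated at $X_j-\mathbf 1$. Now fix generic points for $S$ and put $X_i=X_j-\mathbf 1-y$. The lowest-order term of the entry as $y\to0$ is a nonzero multiple of
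$$\sum_{|\mathbf s|=m}\alpha_{\mathbf s}(X_j)\,\partial^{\mathbf s}(y_1\cdots y_r)^\kappa,$$
which is nonzero by Assumption 2.1(iii).

Return to the original scale. Let $q=\lfloor hn^{1/r}\rfloor$, which tends to infinity, and define the cubes $I_{\mathbf a}=(h/q)(\mathbf a+[0,1)^r)$. Call $\mathbf a\in(2\mathbb Z)^r$ *occupied* if both $I_{\mathbf a}$ and $I_{\mathbf a+(q-1)\mathbf 1}$ contain sample points. For each occupied $\mathbf a$, choose a row index from the first cube and a column index from the second.

These two points differ by less than $h$ in every coordinate, so the diagonal entries are nonzero. If $a_l\ge a_l'+2$ for some $l$, the column point of $\mathbf a$ and the row point of $\mathbf a'$ differ by more than $h$ in that coordinate, so their entry is zero. The submatrix is thus triangular in lexicographic order. Hence $k_n$ is at least the number of occupied $\mathbf a$.

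There are of order $n$ indices $\mathbf a$ with both cubes inside $[0,1]^r$. Each cube has probability of order $1/n$, so each such $\mathbf a$ is occupied with probability bounded away from zero. Moving one observation changes the count by a bounded amount, so its variance is $O(n)$ by the Efron–Stein inequality. Chebyshev's inequality and Theorem 2.3 complete the proof.

**(ii)** Here $k_n\le|\mathcal E|=O(h^{-r})=o(n)$. Each $X_i$ is within $h$ of at most one $x\in\mathcal E$ in the maximum norm. If there is such an $x$, let $\theta_i$ be the value at $X_i$ of the Taylor polynomial of $g$ of degree $\ell$ about $x$. Otherwise let $\theta_i=g(X_i)$.

Near each $x\in\mathcal E$ the local fit equals that Taylor polynomial, so $\Lambda_\theta(x)=(Lg)(x)=c(x)$. Since $\max_i|\theta_i-g(X_i)|\to0$, we have $\beta_n\to0$, and Theorem 2.3 applies. □

*Proof of Theorem 2.4.* Put $t=1/\mu$. Let $F$ be the law of $(X,Z)$, and let $F_n$ and $F_n^*$ be the empirical laws of $(X_i,Y_i-\mu)$ and $(X_i,Y_i^*-\mu)$. Writing $\pi=\mu+\rho$ in (2) gives
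$$\mu^2nD(\hat p)=\Phi(t,F_n),\qquad \mu^2nD(p^*)=\Phi(t,F_n^*).$$
By Lemma A.4, $\Phi(t,F_n)\to\Phi(t,F)$ and $\hat g(\cdot|\hat p)-\mu\to\rho_t$ in probability. As $\rho_t$ is bounded for small $t$, a single larger $C_0$ covers all the laws below, with probability tending to one.

**(i)** Let $(X',Z')$ be an independent copy of $(X,Z)$, and put $e_t'=Z'-\rho_t(X')$. Then $Ee_t'=O(t)$. Let $F^*$ be the law of $(X,Z^*)$, where
$$Z^*=\rho_t(X)+e_t'-m_t,$$
and $m_t$ equals $Ee_t'$ for centered residuals and zero otherwise.

The integral of a bounded Lipschitz function against $F_n^*$ has conditional variance $O(1/n)$. Its conditional mean is a double average over design points and residuals, which converges to the integral against $F^*$. Hence $\Phi(t,F_n^*)\to\Phi(t,F^*)$ in probability.

Under $F^*$ the least squares residual is $e^*=e_t'-Ee_t'$, which is independent of $X$. Therefore
$$Ee^{*2}=Ee^2+O(t^2),\qquad E(e^{*2}Z^*)=Ee^2\,E\rho_0(X)+Ee^3+O(t).$$
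Under $F$, on the other hand, $E(e^2Z)=E\{e^2\rho_0(X)\}+Ee^3$. Lemma A.4 now gives
$$\Phi(t,F)-\Phi(t,F^*)=-2t\Gamma+O(t^2).$$
For small $|t|$, it follows that $EP_B=P\{D(p^*)>D(\hat p)\}$ tends to zero if $t\Gamma<0$ and to one if $t\Gamma>0$. Since $0\le P_B\le1$, the same limits hold for $P_B$ in probability.

**(ii)** The same argument applies with $Z^*=\rho_t(X)+\varepsilon'$, where $\varepsilon'$ is an independent error. Now $\Phi(t,F^*)=\sigma^2+O(t)$, whereas
$$\Phi(t,F)=\sigma^2+E\{g_0(X)-\rho_0(X)\}^2+O(t).$$
Thus $P_B\to0$ in probability for small $|t|$. □
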